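# Context-Dependent Kernel Continuation: From One Fixed Point to All of Them

Claude

*Autonomous unpublished manuscript*

## Abstract

The context-dependent kernel (CDK) of Sahbi, Audibert, Rabarisoa and Keriven is a stationary point of a non-convex matching energy. Its iteration is guaranteed to converge only for a small context weight. For larger weights other stationary points appear, and raising the weight gradually can miss the best one.

We ask whether these other points are values of the same analytic function as the CDK. Under an explicit nondegeneracy condition, we show that the irreducible components of the complex stationary curve are in bijection with the equitable partitions of the weighted graph of candidate matches. Hence all stationary points are analytic continuations of the CDK in its context weight if and only if colour refinement separates all candidate matches. In that case the globally optimal matchings are among the continuations, and the monodromy is highly transitive when the graph is connected. For any two objects, the condition holds with Gaussian context weights at all but finitely many bandwidths.

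## 1. Introduction

Many matching methods minimize an energy made of a descriptor cost, an entropy, and a quadratic reward for coherent neighbours. Examples are the CDK [12] and softassign [11]. When the entropy dominates, one solution is easy to compute, and annealing follows it as the quadratic term grows. The same device defines the principal branch of logit equilibria in game theory [10]. Over the real numbers, this branch need not meet the other solutions. Over the complex numbers it may, and two families of earlier results are relevant.

The first family shows that apparently unrelated solutions are branches of one function. For one exponential equation this is the theory of the Lambert function [6], and the monodromy of related scalar equations is studied in [9]. Eremenko and Gabrielov [7] proved the prediction of Bender and Wu [2] that the eigenvalues of the quartic oscillator form two analytic functions, one for each parity. Complex paths between mean-field solutions of a two-electron model were exhibited in [4]. The result closest in spirit to ours is Watanabe's [13]: for generic coefficients, the fixed points of Gaussian belief propagation form an irreducible algebraic curve. That proof also uses induction and a local analysis at infinity.

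The second family concerns systems of exponential equations. Brownawell and Masser [3] proved the existence of solutions for a class of systems containing ours at a fixed nonzero parameter. Aslanyan, Kirby and Mantova [1] parametrized the large solutions by lattice points. We borrow this labelling. These results do not say which solutions are joined when a parameter varies.

### 1.1. Motivation and Contribution

The experiments in [12] show matches improving as the context weight α grows, while the convergence proof requires α to be small. Following the real solution beyond that range does not recover the optimum.

For example, take two candidate matches with probabilities $a$ and $1-a$, context matrix $\mathrm{diag}(1,2)$, and descriptor affinities in the ratio $3:1$. With entropy weight β, stationarity reads
$$\frac{2\alpha}{\beta}=\frac{1}{3a-2}\log\frac{a}{3(1-a)}.$$
The branch starting at $\alpha=0$ moves from $a=3/4$ towards $1$, whereas the global minimizer tends to $0$. A complex path around the pole $a=2/3$ joins the two.

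We determine when this happens in general. *Under our nondegeneracy condition, the CDK continues to a given stationary point exactly when that point gives equal context factors to the matches that colour refinement cannot separate.* We also find all other components of the stationary curve. In contrast with [13], the curve is transcendental with infinitely many sheets, and the classification covers every value of the descriptors, including those for which the curve is reducible. To our knowledge, even generic irreducibility was not known for this system.

Throughout, $V$ is a set of size $n$, norms are maximum norms, and $\mathbf 1$ is the all-ones vector. Scalar functions act entrywise, and subsets used as subscripts select subvectors or submatrices. "Component" means irreducible component, and we use the basic facts on analytic sets in [5]. Section 2 states the classification, Section 3 derives its consequences, and Section 4 discusses its limits. Section 5 concludes, and the appendix contains the main proof.

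## 2. Kernel Continuation

Let $V$ be the set of candidate matches between two objects, and let $d_v$ be the descriptor distance of the match $v$. Let $P,Q$ be the matrices of context weights within the two objects, and put $W=P\otimes Q$. For symmetric weights, the energy of [12] is
$$\mathcal E(\mu)=\langle d,\mu\rangle+\beta\sum_v\mu_v\log\mu_v-\alpha\langle\mu,W\mu\rangle .$$
Set $c_v=e^{-1-d_v/\beta}$, $\gamma=2\alpha/\beta$, $A=W\,\mathrm{diag}(c)$ and $\mu_v=c_vf_v$. In terms of the context factors $f$, stationarity is the CDK fixed-point equation
$$f=\exp(\gamma Af).\tag{1}$$
The similarity of the two objects is $K=\sum_v\mu_v$.

The energy is also considered in [12] on probability vectors $\nu$. There, stationarity at weight $\tilde\gamma$ means that $\nu$ is the normalization of $(c_ve^{\tilde\gamma(W\nu)_v})_v$. The map
$$(\tilde\gamma,\nu)=(\gamma K,\ \mu/K)\tag{2}$$
identifies these points with the solutions of (1) having $K\ne0$. Its inverse is given by $f=\exp(\tilde\gamma W\nu)$ and $\gamma=\tilde\gamma/K$. We therefore study (1), allowing any complex matrix $A$.

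**Definition 1 (Stationary Curve).** Let $\mathcal C(A)\subset\mathbb C\times\mathbb C^V$ be the solution set of (1). A solution is *simple* if $I-\gamma\,\mathrm{diag}(f)A$ is invertible. The *CDK germ* is the holomorphic solution through $(0,\mathbf 1)$. A point is *reached* if it ends a path in $\mathcal C(A)$ that starts at $(0,\mathbf 1)$ and whose other points are simple.

Along such a path, $f$ is the analytic continuation of the CDK germ in γ.

**Definition 2 (Equitable Partitions).** For a partition Π of $V$, let $E_\Pi$ be the space of vectors constant on its blocks. The partition is *equitable* if $AE_\Pi\subset E_\Pi$, and *discrete* if its blocks are singletons. The *pattern* of a component is the partition in which $v,w$ share a block exactly when $f_v\equiv f_w$ on that component.

There is a coarsest equitable partition $\Pi_0$. Colour refinement computes it by repeatedly splitting blocks according to the sums of the rows of $A$ over the current blocks.

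**Definition 3 (Nondegeneracy).** A pair $(A,p)$, with $p\in\mathbb C^V$, is *nondegenerate* if, for every nonempty $S\subset V$, the matrix $A_{SS}$ is invertible and $A_{SS}^{-1}p_S$ has no zero entry. A matrix $A$ is nondegenerate if $(A,\mathbf 1)$ is.

### 2.1. Approach

It is well known that equitable partitions give invariant subspaces of network equations [8]. Our main result says that each one carries exactly one component of its own, and that there are no others.

**Proposition 1 (Components).** *Let $A$ be nondegenerate.*

1. *Every component of $\mathcal C(A)$ is a curve. Its simple points form a connected set with discrete complement.*
2. *Taking patterns is a bijection from the components onto the equitable partitions.*
3. *A solution is reached if and only if $f\in E_{\Pi_0}$.*

The proof is in the appendix. We first show that every component enters a region where its sheets have labels in $\mathbb Z^V$. Each sheet has $n$ distinguished points, called punctures. Near a cluster of punctures, the curve is approximated by a smaller system of the same kind. If the punctures cannot be separated by moving within the component, their clusters form an equitable partition. If they can, the component contains most labels in every distant box, and only one component can do so.

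### 2.2. Nondegeneracy Condition

**Proposition 2 (Closure).** *A pair $(A,p)$ is nondegenerate if and only if every nonzero solution $(x,y,\sigma)$ of*
$$x=Ay+\sigma p,\qquad x_vy_v=0\quad(v\in V)\tag{3}$$
*has $\sigma\ne0$ and $(x_v,y_v)\neq(0,0)$ for all $v$. Nondegeneracy is preserved by:*

- *inversion, $(A,p)\mapsto(A^{-1},-A^{-1}p)$;*
- *scaling, $(A,p)\mapsto(D_1AD_2,D_1p)$ with $D_1,D_2$ invertible and diagonal;*
- *principal restrictions, Schur complements and direct sums;*
- *for $p=\mathbf 1$, passage to the matrix $A_\Pi$ of $A$ on $E_\Pi$, in the basis of block indicators, where Π is equitable.*

**Proof.** Given (3), let $S=\{v:x_v=0\}$. Then $y$ vanishes off $S$ and $A_{SS}y_S=-\sigma p_S$, which proves one direction. Conversely, any solution of $A_{SS}y_S+\sigma p_S=0$ extends to a solution of (3) with $x_S=0$ and $y=0$ off $S$.

Inversion exchanges $x$ and $y$. Scalings, restrictions and direct sums are immediate from the definition. A Schur complement, with its accompanying vector, is obtained by inverting, restricting and inverting again. A solution of (3) for $A_\Pi$ lifts to one for $A$. □

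In particular, nondegeneracy depends only on $W$, and not on the descriptors or on β.

**Proposition 3.** *The matrix $W$ is nondegenerate in each of the following cases.*

1. *Each object consists of distinct points, the weights are $\exp(-\kappa\,\mathrm{dist}^2)$, diagonal included, and $\kappa>0$ lies outside a finite set.*
2. *$W=(P+\eta I)\otimes(Q+\eta I)$, where $P,Q$ are arbitrary and η lies outside a finite set.*

**Proof.** By Cramer's rule, we need finitely many determinants to be nonzero. All of them equal $1$ at $W=I$. In the first case they are real exponential sums in κ tending to $1$, so they have finitely many real zeros. In the second they are polynomials in η, and they are nonzero because $\eta^{-2}W\to I$. □

## 3. Consequences

### 3.1. Stationary Points and Global Minimizers

**Corollary 1.** *Let $W$ be real, symmetric and nondegenerate, and let the distances $d_v$ be distinct. For all but finitely many $\beta>0$, every stationary point of $\mathcal E$, at every α, is reached from the CDK. The same holds for the problem on probability vectors, and in particular for all its global minimizers.*

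**Proof.** If $v\ne v'$ share a block of an equitable partition, their row sums in $A$ agree, so
$$\sum_w(W_{vw}-W_{v'w})e^{-d_w/\beta}=0 .$$
The rows of the invertible matrix $W$ are distinct. This is therefore a nontrivial exponential sum in $1/\beta$, with at most $n-1$ real zeros. Outside finitely many values of β, the partition $\Pi_0$ is thus discrete and $\mathcal C(A)$ is irreducible.

For the constrained problem use (2). The function $\gamma K$ is nonconstant, so paths can avoid its critical points and the zeros of $K$, except possibly at their ends. Global minimizers are interior, because the entropy has infinite slope at the boundary of the simplex. Hence they are stationary. □

### 3.2. Monodromy

**Corollary 2.** *Suppose that $A$ is nondegenerate, that $\Pi_0$ is discrete, and that the directed graph of nonzero entries of $A$ is strongly connected. Take two lists of $r$ distinct simple solutions at the same $\gamma_0$. Then continuation along a single loop in the γ-plane carries the first list to the second, term by term.*

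**Proof.** Consider the direct sum of $r$ copies of $A$, which is nondegenerate. An equitable partition of it induces an equitable, hence discrete, partition on each copy. For two given copies, sharing a block therefore defines a partial injection χ of $V$.

If $v$ is in the domain of χ and $A_{vw}\ne0$, equitability puts $w$ in the domain too. So χ is either empty or a permutation satisfying $A_{\chi(v)\chi(w)}=A_{vw}$. The cycles of such a permutation form an equitable partition, so it is the identity.

Thus two of the $r$ solutions coincide on every component whose pattern is not discrete. Both lists are therefore simple points of the one remaining component. By Proposition 1, a path of simple points joins them. □

## 4. Remarks and Discussion

The neighbourhoods used in the experiments of [12] exclude their own centre. Their matrices have zero diagonal, so Proposition 1 does not apply to them directly. Proposition 3 covers them after an arbitrarily small self-weight η is added, much like the self-amplification term of [11].

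This still gives a statement about the unperturbed system. Suppose that $\Pi_0$ is discrete at $\eta=0$. It remains so for small η, because equitability is a closed condition, and each simple solution persists by the implicit function theorem. We may therefore switch on a small η, continue in γ, and switch η off. Every simple solution of the original system is thus a continuation of the CDK in $(\gamma,\eta)$, with η as small as we please.

Some hypothesis is needed for the bijection. For $A=0$ every partition is equitable, but there is only one component. We do not know whether part 3 of Proposition 1 holds for every matrix.

Proposition 1 requires neither symmetry nor positivity. With $c=\mathbf 1$ and $W$ a payoff matrix, (2) describes the symmetric logit equilibria of a symmetric two-player game. For nondegenerate $W$ with distinct row sums, they are all continuations of the principal branch.

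Finally, the result asserts that a path to the optimal matching exists. It does not give an efficient way to find that path.

## 5. Conclusion

For nondegenerate context weights, equitable partitions classify the components of the CDK stationary curve. When colour refinement separates the candidate matches, the weak-context kernel and the optimal matching at any context weight lie on one irreducible curve. Degenerate weights and the complexity of the connecting paths remain to be understood.

## Appendix

### Limit Systems

We study the solution set $X\subset\mathbb C^V\times\mathbb C$ of
$$e^t=Bt+q+sp,\tag{4}$$
where $(B,p)$ is nondegenerate and $q$ is arbitrary. Equation (1) is reduced to this form at the end. Write $u=e^t$, and call a point simple if $\mathrm{diag}(u)-B$ is invertible. Every component has dimension at least one, so it is noncompact. Since $t$ determines $s$, we may also view $X$ as an analytic subset of $\mathbb C^V$.

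**Lemma 1.** *If $t$ is bounded modulo a complex line $\mathbb Ca$ on a component $Y$, then $Y$ is a line parallel to $a$.*

**Proof.** Take linear coordinates $(\zeta,t')$, where $t'$ represents $t$ modulo $\mathbb Ca$. The map $\zeta:Y\to\mathbb C$ is proper, so it is a finite branched covering. The symmetric functions of each coordinate of $t'$ over its fibres are bounded entire functions, hence constant. So $t'$ takes finitely many values, and it is constant because $Y$ is connected. □

A sequence $(t^N,s^N)$ in $X$ has *type* $(L,M,Z)$, where these sets partition $V$, if $u_v^N$ tends to infinity on $L$, to a nonzero limit $u_v^\infty$ on $M$, and to zero on $Z$. Every sequence has a subsequence with a type. Use the centred coordinates
$$\xi_v=u_v-u_v^N\ \ (v\in L),\qquad \xi_v=t_v-t_v^N\ \ (v\notin L),\qquad\sigma=s-s^N,$$
where $t_v=t_v^N+\mathrm{Log}(1+\xi_v/u_v^N)$ on $L$. They form a chart on any given ball once $N$ is large. In these charts, (4) converges locally uniformly to
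$$\big(\xi_L,\ u_M^\infty(e^{\xi_M}-1),\ 0_Z\big)=B\,(0_L,\xi_M,\xi_Z)+\sigma p .$$

The rows in $Z$ and $L$ determine $\xi_Z$ and $\xi_L$ linearly. With $\tau=\log u_M^\infty+\xi_M$, the remaining rows form a system (4) on $M$, which we call the *limit system*. Its matrix is $B_{MM}-B_{MZ}B_{ZZ}^{-1}B_{ZM}$, and it is nondegenerate by Proposition 2. The implicit function theorem gives the following transfer principle.

**(T)** A compact path of simple points of the limit system is uniformly approximated, in centred coordinates, by paths of simple points of $X$. Points of $X$ converging to an end of the limit path eventually lie in the same component as these paths.

**Lemma 2.** *Every component $Y$ contains a sequence of type $(V,\emptyset,\emptyset)$. Consequently $Y$ is a curve, and its simple points form a connected set with discrete complement.*

*If $Y$ contains a sequence with $\|u\|\to\infty$ and $t\to\infty$ modulo $\mathbb C\mathbf 1$, then the first sequence can be chosen with $t\to\infty$ modulo $\mathbb C\mathbf 1$.*

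**Proof.** The consequence holds because points with all $|u_v|$ large are simple. We prove the rest by induction on $n$.

If $u$ were bounded on $Y$, then $t$ would be bounded modulo $\mathbb CB^{-1}p$. By Lemma 1, $Y$ would be a line, on which $e^t$ is unbounded. So $Y$ contains a sequence of type $(L,M,Z)$ with $L\ne\emptyset$. We improve it by two moves.

*First move: $M\ne\emptyset$.* Since $|M|<n$, the lemma applies to the limit system. Choose a sphere about the origin of the centred coordinates that avoids its non-simple points. Being connected and noncompact, $Y$ meets this sphere for every large $N$. A subsequence of the intersection points converges to a simple point of the limit system.

By induction, paths of simple points lead from there to points where $\min_{v\in M}|e^{\tau_v}|$ is arbitrarily large. Apply (T), taking $N$ sufficiently large for each path. This gives a sequence in $Y$ of type $(L\cup M,\emptyset,Z)$, with $|u_v/u_w|\to\infty$ for $v\in L$ and $w\in M$.

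*Second move: $M=\emptyset$ and $Z\neq\emptyset$.* Solve $x=By+p$ with $x_Z=0$ and $y_L=0$. By Proposition 2, $x_L$ and $y_Z$ have no zero entries. For large ρ, consider the region where $|u_v|\ge\rho$ on $L$ and $|u_v|\le1/\rho$ on $Z$. Differentiating (4) shows that the points of $X$ there are simple and satisfy
$$du_L/ds=x_L+O(1/\rho),\qquad dt_Z/ds=y_Z+O(1/\rho).$$

Pass to a subsequence on which $u_v^N/|u_v^N|$ converges for each $v\in L$, and fix $w\in Z$. Choose $|\omega|=1$ such that $\mathrm{Re}(\omega y_w)>0$ and no $\omega x_v$, for $v\in L$, points opposite to the corresponding limit. For some $\delta>0$ and all large $N$,
$$|u_v^N+r\omega x_v|\ge\delta(|u_v^N|+r)\qquad(v\in L,\ r\ge0).$$
Fix ρ so that the errors in the derivatives are smaller than both δ and $\mathrm{Re}(\omega y_w)/2$.

Now continue the solution along $s=s^N+r\omega$. This is possible while it stays in the region, since $dt/ds$ is bounded there. Meanwhile $|u_v|\ge\delta|u_v^N|$ on $L$, and $\mathrm{Re}\,t_w$ increases at least linearly. We therefore arrive at a point with $\max_{v\in Z}|u_v|=1/\rho$. A subsequence of these points has type $(L,M',Z')$ with $M'\neq\emptyset$.

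Alternating the moves leads to $L=V$. If any move is made, the last one is of the first kind, and its output has $t\to\infty$ modulo $\mathbb C\mathbf 1$. Otherwise we keep the initial sequence. This also proves the last assertion. □

### Sheets

From now on $p=\mathbf 1$. Put $\phi=1/n^2$ and
$$D=\{R+re^{i\psi}:r\ge0,\ |\psi|\le\pi-\phi\}.$$
This set is at distance $R\sin\phi$ from $(-\infty,0]$. The principal logarithm extends from $D$ to a function $\lambda:\mathbb C\to\mathbb C$ with
$$\mathrm{Re}\,\lambda(z)=\log\max(|z|,R\sin\phi),\qquad|\mathrm{Im}\,\lambda|\le\pi,\qquad\mathrm{Lip}(\lambda)=O(1/R).$$
Indeed, for $R=1$ the argument is Lipschitz on $D$, so we can extend it, truncate it and rescale. Fix $R$ so that $R\sin\phi>\max(1,\|B\|)$ and $\|B\|\,\mathrm{Lip}(\lambda)\le\frac14\sin\phi$.

For $\theta\in\mathbb R$, let $D_\theta=e^{i\theta}D$ and $\lambda_\theta(z)=i\theta+\lambda(e^{-i\theta}z)$. For each *label* $k\in\mathbb Z^V$, the contraction principle gives a unique solution $U=U_{\theta,k}(s)$, continuous in $(\theta,s)$, of
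$$U=B\big(\lambda_\theta(U)+2\pi ik\big)+q+s\mathbf 1.\tag{5}$$
The Lipschitz bound and the inequality $|\lambda(z)-\lambda(z')|\le2\pi+\log(1+|z-z'|)$ give
$$\|U(s)-U(s')-(s-s')\mathbf 1\|\le\min\Big\{\tfrac12|s-s'|\sin\phi,\ C\log(2+|s-s'|)\Big\},\tag{6}$$
with $C$ independent of θ and $k$. In particular, $s\mapsto s-U_v(s)$ is a contraction. So $U_v$ has a unique zero $s_v=s_v(\theta,k)$, its *puncture*, and
$$U_v(s)=s-s_v+O(\log(2+|s-s_v|)),\qquad|U_v(s)|\ge\tfrac12|s-s_v|.\tag{7}$$
Bounded changes of θ and $k$ change $U$, and hence the punctures, by uniformly bounded amounts.

The *sheet* $(\theta,k)$ consists of the points $(\lambda_\theta(U(s))+2\pi ik,\ s)$ with $U(s)\in D_\theta^V$. These are simple points of $X$. By (6), the set of such $s$ is stable under adding $re^{i\theta}$ for $r\ge0$. By (7), any compact set is carried into it for large $r$. Hence the sheet is connected. At $s=re^{i\theta}$ we have
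$$t=(\log r+i\theta)\mathbf 1+2\pi ik+o(1)\qquad(r\to\infty).\tag{8}$$

Varying θ at a large fixed $r$ shows that the component $Y_k$ containing the sheet does not depend on θ. Write $k\sim k'$ if $Y_k=Y_{k'}$. The sheets $(\theta+2\pi,k)$ and $(\theta,k+\mathbf 1)$ coincide, so $k\sim k+\mathbf 1$.

A point of $X$ with all $|u_v|$ sufficiently large lies on a sheet with $\theta\in[0,2\pi]$: choose $-e^{i\theta}$ at an angle of at least $\pi/n$ from every $u_v$. By Lemma 2, **every component is some $Y_k$.**

Call $k$ *special* if some non-discrete partition Π satisfies
$$BE_\Pi\subset E_\Pi,\qquad q+2\pi iBk\in E_\Pi .$$
In that case the contraction (5) preserves $E_\Pi$, so $t\in2\pi ik+E_\Pi$ on $Y_k$. By (8), $k'\sim k$ then implies $k'-k\in E_\Pi$. Thus a class containing a special label consists of special labels.

Finally, let $\Delta(k)=\mathrm{dist}(Bk,\mathbb C\mathbf 1)$. This is a seminorm on $\mathbb R^V$ whose kernel has dimension at most one. For $\theta\in[0,2\pi]$, the diameter of the set of punctures is bounded on a family of labels if and only if Δ is. Indeed, by (5) and (7), each condition says that $U(s)$ is bounded for a suitable choice of $s$.

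**Lemma 3.** *If Δ is bounded on the class of $0$, then $B\mathbf 1$ and $q$ belong to $\mathbb C\mathbf 1$.*

**Proof.** The class contains $\mathbb Z\mathbf 1$, so $B\mathbf 1\in\mathbb C\mathbf 1$. Thus $B$ induces an automorphism modulo $\mathbb C\mathbf 1$, and the class is bounded modulo $\mathbb R\mathbf 1$.

Suppose that $t\to\infty$ modulo $\mathbb C\mathbf 1$ along a sequence in $Y_0$. Then $\|u\|\to\infty$ by (4), and by Lemma 2 we may assume that every $|u_v|\to\infty$. These points lie on sheets with labels $k\sim0$, whose punctures have bounded diameter. So (7) gives $u_v/u_w\to1$, while $\mathrm{Im}\,t=2\pi k+O(1)$. Hence $t$ is bounded modulo $\mathbb C\mathbf 1$, a contradiction.

Lemma 1 and (8) now give $Y_0=\mathbb C\mathbf 1$, and (4) gives $q\in\mathbb C\mathbf 1$. □

### Clusters

Let $(k^N)$ be a sequence of labels. Pass to a subsequence on which each difference $s_v(0,k^N)-s_w(0,k^N)$ either is bounded or tends to infinity with a limiting direction. Boundedness partitions $V$ into *clusters*. There are fewer than $n^2$ limiting directions, so we can fix $\theta\in[0,2\pi]$ with $-e^{i\theta}$ at an angle greater than φ from each.

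Fix a cluster $M$, an element $v\in M$, a vector $j\in\mathbb Z^V$ and a number $r\ge0$. Evaluate $U=U_{\theta,k^N+j}$ at $s^N=s_v(\theta,k^N+j)+re^{i\theta}$. By (7), $U_M$ is bounded. For $w$ in another cluster $M'$,
$$U_w=(1+o(1))\big(s_v(0,k^N)-s_w(0,k^N)\big).$$
Thus $U_w$ eventually lies in $D_\theta$, at a distance from its boundary that tends to infinity. Moreover $\lambda_\theta(U_w)=\ell^N_{MM'}+o(1)$, where $\ell^N_{MM'}$ can be chosen independently of $v\in M$, $w\in M'$, $j$ and $r$. Modulo $\mathbb C\mathbf 1$, the rows of (5) in $M$ read
$$U_M-B_{MM}\lambda_\theta(U_M)\equiv\big(q+2\pi iB(k^N+j)\big)_M+\sum_{M'\ne M}\ell^N_{MM'}B_{MM'}\mathbf 1+o(1).\tag{9}$$

The left side is bounded. Pass to a further subsequence on which (9) converges modulo $\mathbb C\mathbf 1$ for $j=0$ and every $M$. It then converges for every $j$, to
$$q^M(j)=q^M(0)+2\pi i(Bj)_M .$$
We call such a sequence, together with its θ, *settled*. Let $\Sigma_M(j)$ be the nondegenerate system
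$$e^\tau=B_{MM}\tau+q^M(j)+\sigma\mathbf 1 .$$
The choice of a representative of $q^M(j)$ only translates σ. We regard $\mathbb Z^M$ as a subgroup of $\mathbb Z^V$.

**Lemma 4.** *If $h\in\mathbb Z^M$ is equivalent to $0$ for $\Sigma_M(j)$, then $k^N+j\sim k^N+j+h$ for all large $N$.*

**Proof.** For a large fixed $r$, the sheet $(\theta,k^N+j)$ has a point above $s^N$. Along any subsequence on which $U_M$ converges, these points have type $(V\setminus M,M,\emptyset)$. Their limit system is $\Sigma_M(j)$, with $\tau=t_M-2\pi i(k^N+j)_M+o(1)$.

On the sheets $(\theta,0)$ and $(\theta,h)$ of this system, choose points far out in the direction θ. Join them by a path of simple points and apply (T). The coordinates $u_w$ outside $M$ move by bounded amounts, so they stay in $D_\theta$ with the same branch of the logarithm. By (8) for the limit system, the ends of the approximating path lie on the sheets $(\theta,k^N+j)$ and $(\theta,k^N+j+h)$.

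Every subsequence has a further subsequence to which this applies. So the conclusion holds for all large $N$. □

**Lemma 5.** *Every non-special class contains a settled sequence whose clusters are singletons.*

**Proof.** Choose a settled sequence in the class with the largest possible number of clusters. We claim that, for any such sequence and each of its clusters $M$,
$$B_{MM}\mathbf 1\in\mathbb C\mathbf 1,\qquad q^M(0)\in\mathbb C\mathbf 1.\tag{10}$$

Otherwise Lemma 3 gives labels $h^m$, equivalent to $0$ for $\Sigma_M(0)$, with $q^M(h^m)\to\infty$ modulo $\mathbb C\mathbf 1$. Choose $N_m$ so large that:

- $k^{N_m}+h^m$ belongs to the class, which Lemma 4 allows;
- its punctures in different old clusters are at distance at least $m$;
- the left side of (9), for $j=h^m$ and $r=0$, is within $1$ of $q^M(h^m)$ modulo $\mathbb C\mathbf 1$.

The last condition forces $\|U_M(s_v)\|\to\infty$. By (7), the diameter of the punctures indexed by $M$ tends to infinity. A settled subsequence of $(k^{N_m}+h^m)$ then has more clusters. This contradiction proves (10).

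For any cluster $M'$, Lemma 4 shows that $k^N+\mathbf 1_{M'}$ eventually belongs to the class. This sequence is settled with the same θ and the same clusters, so (10) also gives $q^M(\mathbf 1_{M'})\in\mathbb C\mathbf 1$. Subtracting $q^M(0)$, we obtain $B_{MM'}\mathbf 1\in\mathbb C\mathbf 1$. The partition Π into clusters therefore satisfies $BE_\Pi=E_\Pi$.

Now (9) and (10) give $q+2\pi iBk^N\to0$ modulo $E_\Pi$. Apply $B^{-1}$ and note that the image of $\mathbb Z^V$ in $\mathbb C^V/E_\Pi$ is discrete. It follows that $q+2\pi iBk^N\in E_\Pi$ for large $N$. Since $k^N$ is not special, Π is discrete. □

### Uniqueness

**Proposition 4.** *All non-special labels are equivalent.*

**Proof.** We use induction on $n$. The case $n=1$ follows from $k\sim k+1$. Let $n\ge2$ and $H=\{0,\dots,10n^2-1\}^V$.

*Step 1: distant boxes have a dominant class.* Take a settled sequence with $\Delta(k^N)\to\infty$. It has at least two clusters, so the induction hypothesis applies to every $\Sigma_M(j)$.

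Call $j$ *good* if $q^M(j)$ has pairwise distinct entries for each cluster $M$. The rows of $B$ are distinct, so the remaining vectors lie in at most $n^2$ proper affine subspaces. Each such subspace contains at most a fraction $1/(10n^2)$ of $H$. Hence at least nine tenths of $H$ is good.

Suppose that good vectors $j,j'$ differ only on one cluster $M$, and put $h=j'-j$. Since $q^M(j)+2\pi iB_{MM}h=q^M(j')$, both $0$ and $h$ are non-special for $\Sigma_M(j)$. Induction and Lemma 4 give $k^N+j\sim k^N+j'$ for large $N$.

For arbitrary good $j,j'$, choose $j''$ so that replacing the entries of $j$ or $j'$ by those of $j''$, on any union of clusters, gives a good vector. This requires finitely many affine functions of $j''$ to be nonzero. Each is nonzero at $j$ or at $j'$, so a suitable integer vector exists. Changing one cluster at a time again gives $k^N+j\sim k^N+j'$ for large $N$.

Every sequence has a settled subsequence. Therefore, whenever $\Delta(k)$ is sufficiently large, one class $G(k)$ contains at least nine tenths of $k+H$. If a settled sequence has singleton clusters, every $j$ is good, and so
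$$k^N\in G(k^N)\quad\text{for large }N.\tag{11}$$

*Step 2: the dominant class is eventually constant.* The boxes of two neighbouring labels overlap in more than nine tenths of their points, so their dominant classes agree. If $\ker\Delta$ has codimension at least two, each set $\{\Delta>T\}\subset\mathbb R^V$ is path connected. Approximating paths by lattice paths shows that $G(k)$ is constant for large $\Delta(k)$.

In the remaining case, $n=2$ and $\ker\Delta$ is a line. Then $G$ has one eventual value on each side of this line. Put $a_v=B_{1v}-B_{2v}$. Since $B^{-1}\mathbf 1$ has no zero entry, $a_1\neq0$, and so $(1,0)\notin\ker\Delta$. Eliminating $s$ from (4) gives
$$e^{t_2}+a_2t_2=\zeta,\qquad\zeta=e^{t_1}-a_1t_1-q_1+q_2 .$$

Fix a large ρ and let $t_1=\rho+2\pi iNe^{i\psi}$ for $0\le\psi\le\pi$. Along this path $\zeta=-a_1t_1+O(1)$, so ζ has a continuous logarithm equal to $\log N+O(1)$. For large $N$, the map
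$$t_2\mapsto\log\zeta+\mathrm{Log}(1-a_2t_2/\zeta)$$
is a contraction of the unit disc about $\log\zeta$. It gives a continuous solution $t_2=\log\zeta+o(1)$.

Since $e^{t_2}+a_2\ne0$, the resulting path consists of smooth points of $X$, and so lies in one component. Its ends lie on sheets with labels $(\pm N,0)+O(1)$. These labels are on opposite sides of $\ker\Delta$, with $\Delta\to\infty$, so their clusters are singletons. By (11), the two values of $G$ agree.

*Step 3.* By Lemma 5 and (11), every non-special class equals the eventual value of $G$. □

### Proposition 1 (cont.)

The only point of $\mathcal C(A)$ above $\gamma=0$ is the simple point $(0,\mathbf 1)$. Away from it, put $\gamma=e^s$ and $x=s\mathbf 1+\gamma Af$. Then $e^x=\gamma f$, and the solution set of
$$x=Ae^x+s\mathbf 1$$
is a covering of $\mathcal C(A)\setminus\{(0,\mathbf 1)\}$.

The vector $b=-A^{-1}\mathbf 1$ has no zero entry. Choose a logarithm of it and set
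$$t=x-\log b,\qquad B=\mathrm{diag}(b)^{-1}A^{-1},\qquad q=B\log b .$$
The equation becomes (4) with $p=\mathbf 1$, and $B$ is nondegenerate by Proposition 2. The two notions of simple point agree. The components of $\mathcal C(A)$ are the closures of the images of the $Y_k$, so Lemma 2 gives part 1.

Suppose that $k$ is special, with partition Π. Then $\log b+2\pi ik\in E_\Pi$, so $b\in E_\Pi$. Hence $A^{-1}=\mathrm{diag}(b)B$ preserves $E_\Pi$, and Π is equitable. On $Y_k$ we have $x\in E_\Pi$, and therefore $f\in E_\Pi$.

The non-special labels include all labels outside finitely many proper affine subspaces. By Proposition 4 they give a single component. For $v\ne w$, the difference $k_v-k_w$ is not constant on these labels. By (8), $t_v-t_w$ is not constant on the component, so $f_v\not\equiv f_w$.

Thus exactly one component has the discrete pattern. Every other component lies in $\mathcal C(A)\cap\{f\in E_\Pi\}$ for some non-discrete equitable Π. This intersection is $\mathcal C(A_\Pi)$, and $A_\Pi$ is nondegenerate. Both sets have pure dimension one, so the components of $\mathcal C(A_\Pi)$ are components of $\mathcal C(A)$.

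Induction on $n$ now shows that every pattern is equitable. For each equitable Π, the components with pattern Π are the components of $\mathcal C(A_\Pi)$ with discrete pattern, and there is exactly one. This proves part 2.

Finally, $A_{\Pi_0}$ has no equitable partition other than the discrete one, so $\mathcal C(A_{\Pi_0})$ is irreducible. It contains $(0,\mathbf 1)$ and is therefore the component of the CDK germ. Together with part 1, this proves part 3. □
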